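# THE ADJOINT ARC UNDER SEMIALGEBRAIC STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how irregular the adjoint arc can be when the cost is a positive definite quadratic form in the control and the state constraint is a semialgebraic set with pointed normal cones. For each $\beta<1$ we construct one such set in $\mathbb R^{54}$, a small $C^{1,\beta}$ perturbation of a polyhedral cone, for which the minimum energy problem of the double integrator is universal. By a choice of endpoints alone, any nonnegative singular measure of mass at most one with nowhere dense support becomes the singular part of the unique normal adjoint arc of the unique solution. The times at which that solution fails to be analytic can be made to accumulate on any closed nowhere dense set. The restriction $\beta<1$ is sharp for the second assertion: with semialgebraic data of class $C^{1,1}$, every normal extremal is analytic off a countable set. For problems with a drift, a potential and a single constraint, the same threshold governs both assertions.

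## 1. Introduction

This paper concerns the fine structure of the necessary conditions for the following problem:

$$
(P)\qquad
\begin{aligned}
\text{minimize}\quad&\int_0^1\Big[\tfrac12|u(t)|^2+\Phi(x(t))\Big]\,dt\\
\text{subject to}\quad&\dot x(t)=f(x(t))+Bu(t)\ \text{ a.e.},\qquad u\in L^2,\\
&x(t)\in X:=\{x\in\mathbb R^n: g_1(x)\le0,\dots,g_s(x)\le 0\}\quad\forall t,\\
&x(0)=x_0,\quad x(1)=x_1 .
\end{aligned}
$$

Here $B$ is a constant matrix, and $f,\Phi,g_i$ are semialgebraic and of class $C^1$. An *adjoint arc* for an admissible $x$, with cost multiplier $\lambda\in\{0,1\}$, is a function $p$ of bounded variation on $(0,1)$ such that

$$
dp=\big[-Df(x)^{T}p+\lambda\nabla\Phi(x)\big]dt+\sum_i\nabla g_i(x)\,d\nu_i,\qquad B^Tp=\lambda u\ \text{ a.e.}\tag{1.1}
$$

Each $\nu_i$ is a finite nonnegative measure carried by $\{t:g_i(x(t))=0\}$. The adjoint arc is *normal* if $\lambda=1$, and then $x$ is a *normal extremal*. Functions equal almost everywhere are identified. We use the open interval because, with both endpoints fixed, atoms of $\nu_i$ at $0$ and $1$ carry no information.

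When the active gradients are linearly independent, they generate the normal cone to $X$, and this cone is pointed. For bounded controls, (1.1) is then the specialization to $(P)$ of the necessary conditions of Loewen and Rockafellar [14, Theorem 1.1]. Their theorem fixes the direction of the singular part of $dp$ and confines it to the contact times. It leaves open what that singular part can be. In applications it is usually taken to consist of jumps, with the trajectory made of smooth pieces.

One might expect this picture to be correct for $(P)$. The strengthened Legendre condition holds, so a normal adjoint arc determines the control, and the data have a finite algebraic description. Our main result shows that the picture fails already for the minimum energy problem of the double integrator:

$$
(E)\qquad \text{minimize } \tfrac12\int_0^1|\ddot q|^2dt\quad\text{subject to } x=(q,\dot q)\in X,\quad x(0)=x_0,\quad x(1)=x_1 .
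$$

A time in $(0,1)$ is *singular* for an arc if the arc is not real analytic on any neighborhood of it.

**1.1. Theorem.** *Let $0<\beta<1$ and $0<\eta\le\frac14$. There are semialgebraic functions $g_1,g_2,g_3$ on $\mathbb R^{27}\times\mathbb R^{27}$, within $\eta$ of three distinct coordinate functions in the $C^{1,\beta}$ norm, for which $X=\{g_1,g_2,g_3\le0\}$ has the following property.*

*Let $K$ be any relatively closed, nowhere dense subset of $(0,1)$. Let $\mu$ be any nonnegative Borel measure on $K$, of mass at most one, that is singular with respect to Lebesgue measure. Then there are endpoints $x_0,x_1$ such that:*

(a) *the problem $(E)$ has exactly one solution $\bar x$;*

(b) *the accumulation points in $(0,1)$ of the singular times of $\bar x$ are exactly the points of $K$;*

(c) *$\bar x$ has exactly one normal adjoint arc $\bar p$, and no nonzero adjoint arc with $\lambda=0$;*

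(d) *the singular part of $d\bar p$ is $\mu$ times a fixed unit coordinate vector.*

The set $X$ is chosen once. Only two real numbers in the endpoints depend on $K$ and $\mu$. The three gradients are independent everywhere, so the constraint qualification of [14] holds. Taking for $\mu$ the Cantor measure, we obtain a devil's staircase that no choice of multipliers removes. Taking for $K$ a Cantor set of large measure, we obtain a unique minimizer whose singular times have measure as close to one as we please.

Two variants use a single constraint.

**1.2. Theorem.** *Let $0<\beta<1$ and $0<\eta\le\frac14$.*

(i) *There is a semialgebraic function $g$ on $\mathbb R^{26}\times\mathbb R^{26}$, within $\eta$ of a coordinate function in the $C^{1,\beta}$ norm, with this property: for every $K$ as above, some endpoints make* (a)–(c) *hold for $(E)$ with $X=\{g\le0\}$.*

(ii) *There is a problem $(P)$ in $\mathbb R^{53}$, with $X$ a half-space, $f$ semialgebraic of class $C^2$ and $\Phi$ semialgebraic of class $C^{1,\beta}$, with this property: for every $K$ and $\mu$ as above, some endpoints make* (a)–(d) *hold for $(P)$.*

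At $\beta=1$ the situation changes.

**1.3. Theorem.** *Suppose that $f,\Phi,g_1,\dots,g_s$ are semialgebraic with locally Lipschitz first derivatives. Let $x$ be a normal extremal of $(P)$.*

(a) *The singular times of $x$ form a countable set.*

(b) *If $s=1$, then $x$ has a normal adjoint arc whose singular part consists of jumps only.*

Thus none of the three constructions is possible with $\beta=1$. In the setting of Theorem 1.2(ii), a Cantor part can be forced for every $\beta<1$ and cannot be forced for $\beta=1$. We do not decide whether a Cantor part can be forced by several constraints of class $C^{1,1}$.

**The method.** The first constraint allows a certain coordinate $R$ to increase only at the price of at least as much energy. Equality holds only along certain small excursions. Each excursion carries a label of seven numbers, which specify its time interval and the values of the adjoint arc there. Rotating coordinates test that the label is integral, and a Diophantine inequality compares it with one real number stored in the initial state. The terminal value of $R$ obliges an optimal arc to perform every excursion that passes these tests.

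The amplitude of an excursion is a very high power of a quantity that bounds all its other scales. This is why $X$ can be almost $C^{1,1}$. The excursions are built in §2, and Theorems 1.1 and 1.2 are proved in §3. The proof of Theorem 1.3, in §4, is independent of them.

**Comments on the literature.** Hartl, Sethi and Vickson [11] survey the forms of the maximum principle that assume a piecewise absolutely continuous adjoint arc. Conditions for Lipschitz controls, or for the absence of jumps, are given by Hager [10], Bonnans [5], and Arutyunov, Karamzin and Pereira [2]. Bonnans and Hermant [6] analyze junctions of any order under Legendre and independence conditions, and obtain second-order conditions when the nontangential junctions are finite in number. Robbins [16] showed that contacts with a third-order constraint can accumulate at one instant; see [13] for recent work on such contacts.

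If arbitrary data are allowed, a Cantor part is easily produced: stretch a string over a concave obstacle whose slope is a Cantor function. Singular multipliers were also known to the school of Dubovitskii and Milyutin. The point of Theorem 1.1 is that the data are fixed and semialgebraic, hence tame in the sense surveyed by Ioffe [12], while the Legendre condition holds and both the solution and the multiplier are unique.

Without state constraints, Sussmann [18] proved a regularity theorem on an open dense set of times for analytic systems. Agrachev [1] asks whether the exceptional set can be taken countable, and Boarotto and Sigalotti [4] prove countability for generic single-input systems. Our results concern a different class of problems, although the use of a stratum of least dimension in §4 is in the spirit of [18].

Three ideas in the construction come from elsewhere. Testing integrality by trigonometric functions goes back to Richardson [15]. Compressing infinitely many operations into finite time appears in Asarin and Maler [3]. Fixed algebraic differential equations with universal behavior are due to Rubel [17], Boshernitzan [7], and Bournez and Pouly [8].

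## 2. Excursions and their calibration

**Variables.** We work with the double integrator $\dot q=v$, $\dot v=u$ in $\mathbb R^{26}$, and write $x=(q,v)$. The position is

$$q=(\theta,\alpha,k,R,\xi),\qquad \theta,\alpha,k,R\in\mathbb R,\qquad \xi\in\mathbb R\times\mathbb R^7\times\mathbb C^7 .$$

Components of $v$ and $u$ carry the corresponding subscripts, and $\mathbb C$ is identified with $\mathbb R^2$. The first component of $\xi$ is called $r$.

Let $M\ge4$ be an integer, to be chosen in Proposition 2.2. On the region $r>0$ we introduce scaled variables by

$$
\xi=rz,\quad z=(1,w,E),\quad \zeta=\frac{(v_\xi,v_R)}r,\quad \sigma=r^{1/M},\quad h=h(w)=2+|w|^2,\quad \tau=w_3\theta-w_4 .\tag{2.1}
$$

Products such as $wE$ are taken componentwise. Fix two piecewise polynomial functions $\varphi,\chi:\mathbb R\to[0,1]$ of class $C^5$. The first equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. The second equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put

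$$b(\tau)=1-\tau^2,\qquad G(\tau)=c_M\int_{-1}^\tau b^{2M},$$

where $c_M$ is chosen so that $G(1)=1$.

**Excursions.** Let $w\in\mathbb R^7$ with $w_3>0$, and let $I(w)=\{t:|w_3t-w_4|<1\}$. The *excursion with label $w$ and gain $\mathcal E$* is the arc on $I(w)$ along which $\theta=t$, the quantities $\alpha,k,w$ are constant, and

$$
\sigma=\frac{b(\tau)}h,\qquad E_j=\exp\big(2\pi i\,w_j\varphi(\tau)\big),\qquad R=\text{const}+\mathcal E\,G(\tau).\tag{2.2}
$$

At both ends of $I(w)$ the quantities $\xi,\dot\xi,\dot R$ vanish.

We must describe all excursions by formulas whose degree does not grow with $M$. Call a function of $(\theta,\sigma,z)$ *moderate* if it is a polynomial of degree at most $20$ in $(1/\sigma,z)$ whose coefficients are finite sums of products $\sigma^j a_1(\tau)a_2(w)$. Here $j\ge0$ is an integer, and $a_1,a_2$ are semialgebraic $C^3$ functions, bounded together with their first three derivatives. The coefficients, and the constants $C$ in this section, may depend on $M$.

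**2.1. Lemma.** *There are moderate functions $V,U,D$, and gains $\mathcal E(w)>0$ defined for all sufficiently large $h(w)$, such that along the excursion with label $w$ and gain $\mathcal E(w)$,*

$$
(\dot\xi,\dot R)=rV,\qquad(\ddot\xi,\ddot R)=rU,\qquad \int_{\inf I(w)}^t\tfrac12|u|^2\,dt'-\mathcal E(w)G(\tau)=r^2D .\tag{2.3}
$$

*The total energy of the excursion is $\mathcal E(w)$, and $|z|+|V|\le C/\sigma$ along it. Both $\mathcal E(w)$ and $\sup|u|$ tend to zero as $h\to\infty$. Moreover, identically in $(\theta,\sigma,z)$,*

$$
V_\xi-V_r\,z=\big(0,\,0,\,2\pi i\,w_3\varphi'(\tau)\,wE\big).\tag{2.4}
$$

*Proof.* Primes denote derivatives in $\tau$. From (2.2),

$$z'=(0,0,2\pi i\varphi' wE),\qquad z''=\big(0,0,(2\pi i\varphi''w-4\pi^2\varphi'^2w^2)E\big),$$

and

$$
\frac{\dot\xi}r=w_3\Big[\frac{Mb'}{b}z+z'\Big],\qquad
\frac{\ddot\xi}r=\frac{w_3^2}{b^2}\Big[\big(M(M-1)b'^2+Mbb''\big)z+2Mbb'z'+b^2z''\Big].
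$$

Replace $1/b$ by $1/(\sigma h)$. Leave $\varphi'$ and $\varphi''$ as they are, and cut off the other functions of $\tau$ outside $[-1,1]$. This gives moderate functions $V_\xi,U_\xi$, and (2.4) holds.

Since $|E_j|=1$, we have

$$\tfrac12|\ddot\xi|^2=w_3^4h^{-2M}b^{2M-4}P(\tau,w),$$

where $P$ is a polynomial of degree four in $w$ with piecewise polynomial $C^3$ coefficients in $\tau$. Set

$$e_0(w)=w_3^3\int_{-1}^1b^{2M-4}P\,d\tau,\qquad \Gamma=\tfrac12\int_{-1}^1G''^2d\tau .$$

The excursion has energy $h^{-2M}e_0+\Gamma w_3^3\mathcal E^2$. We want this to equal $\mathcal E$.

Choose a compactly supported semialgebraic $C^3$ function $\omega$ with $\omega(a)=2/(1+\sqrt{1-4a})$ for $|a|\le\frac18$. On that interval $\omega=1+a\omega^2$. Define

$$e(w)=e_0(w)\,\omega\big(\Gamma w_3^3h^{-2M}e_0(w)\big),\qquad \mathcal E(w)=h^{-2M}e(w).$$

The argument of $\omega$ is a polynomial of degree at most ten divided by $h^{2M}$. It has bounded derivatives and tends to zero as $h\to\infty$. Hence, for large $h$,

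$$\mathcal E=h^{-2M}e_0+\Gamma w_3^3\mathcal E^2>0,\tag{2.5}$$

as required. The $R$-components in (2.3) are the moderate functions

$$V_R=c_M\sigma^Mw_3e(w),\qquad U_R=2Mc_M\sigma^Mw_3^2e(w)\frac{b'(\tau)}{\sigma h},$$

with $b'$ cut off as before.

To find $D$, let $F$ be a piecewise polynomial $C^3$ function on $[-1,1]$ that vanishes to order at least $2M-4$ at $\pm1$. Put

$$F^\flat(\tau)=b(\tau)^{3-2M}\Big(\int_{-1}^\tau F-G(\tau)\int_{-1}^1F\Big).$$

The expression in parentheses is polynomial near each endpoint and vanishes there to order at least $2M-3$. So $F^\flat$ extends to a compactly supported semialgebraic $C^3$ function. By (2.5), the last identity in (2.3) holds with

$$D=(\sigma h)^{-3}w_3^3\Big[(b^{2M-4}P)^\flat+h^{-2M}e^2\,(\tfrac12G''^2)^\flat\Big].$$

This function is moderate, its degree being at most $3+3+14$.

The remaining assertions follow from these formulas, since $|w|^2\le h\le1/\sigma$ on the excursion and $M\ge4$. $\square$

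From now on every excursion has the gain $\mathcal E(w)$.

**The calibration.** For a $C^1$ function $S(q,v)$, set

$$W=\tfrac12|\nabla_vS|^2+\langle v,\nabla_qS\rangle .$$

Along every arc of the double integrator, completing the square gives

$$
\tfrac12|u|^2+W(x)=\tfrac12|u-\nabla_vS(x)|^2+\frac d{dt}S(x).\tag{2.6}
$$

**2.2. Proposition.** *Let $0<\beta<1$ and $\eta'>0$. There are an integer $M$ and a semialgebraic $C^1$ function $S$, depending only on $(\theta,\xi,v_\xi,v_R)$, such that:*

(a) *$S$ and $\nabla S$ vanish where $r\le0$;*

(b) *$W$ is of class $C^2$ where $r>0$, and its $C^{1,\beta}$ norm on the ball $|x|\le6$ is less than $\eta'$;*

(c) *along every excursion with $h$ sufficiently large, $u=\nabla_vS$ and $v_R+W=0$.*

*Proof.* Let $0<r_0\le\frac12$. Put $S=0$ for $r\le0$, and for $r>0$ put

$$
S=r^2\,\chi(r/r_0)\,\chi\big(\sigma^4(|z|^2+|\zeta|^2)\big)\,\big[D+\langle\zeta-V,U\rangle\big].
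$$

This function is semialgebraic, and of class $C^3$ for $r>0$. On its support, $\sigma\le1$ and $|z|,|\zeta|\le2\sigma^{-2}$.

In the scaled variables, $r$ times a partial derivative with respect to a component of $(\xi,v_\xi,v_R)$ is a component of one of the operators

$$\partial_w,\qquad\partial_E,\qquad\partial_\zeta,\qquad M^{-1}\sigma\partial_\sigma-w\cdot\partial_w-E\cdot\partial_E-\zeta\cdot\partial_\zeta .$$

Apply to $S/r^2$ at most three operators taken from these and $\partial_\theta$. The result is a polynomial in $(1/\sigma,z,\zeta)$ whose degree is bounded by an absolute constant. For bounded $\theta$ its coefficients are bounded, uniformly in $r_0$. Consequently there is an absolute constant $N_0$, independent of $M$, such that

$$
|\partial_\theta^{\,j}\,D_{\xi,v}^{\,l}S|\le C\,r^{2-l}\sigma^{-N_0}\qquad(j+l\le3).
$$

On the support we also have $|v_\xi|\le2r\sigma^{-2}$. Since

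$$W=\tfrac12|\nabla_vS|^2+\langle v_\xi,\nabla_\xi S\rangle+v_\theta\,\partial_\theta S,$$

there is an absolute constant $N_1\ge N_0$ such that, with $\gamma=N_1/M$,

$$
|D^lW|\le C\,r^{2-l-\gamma}\qquad(l=0,1,2;\ r>0,\ |x|\le6).\tag{2.7}
$$

Fix $M$ so that $\gamma<1-\beta$. Then $S$ and $W$ are $C^1$ across $r=0$, and (a) holds.

Consider two points of the ball at distance $d$, and let $r$ be the larger of their $r$-coordinates. If $d\le r/2$, use (2.7) with $l=2$. Otherwise use it with $l=1$. In both cases the gradients of $W$ at the two points differ by at most $Cd^{1-\gamma}$.

Since $W=0$ for $r\ge2r_0$, we also have $|W|+|\nabla W|\le Cr_0^{1-\gamma}$. The $C^{1,\beta}$ norm of $W$ on the ball is therefore at most $Cr_0^{1-\gamma-\beta}$. A small $r_0$ gives (b).

On an excursion, $\sigma\le1/h$ and $\sigma^4(|z|^2+|\zeta|^2)\le C\sigma^2$. For large $h$, both cutoffs thus equal one near each point of the excursion. As $\zeta=V$ there, (2.3) gives $\nabla_vS=u$ and $S=r^2D$. Hence $dS/dt=\frac12|u|^2-\dot R$, and (2.6) yields $W=-\dot R$. $\square$

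## 3. Proof of Theorem 1.1

**Storing a list in one number.** For $w\in\mathbb R^7$ define the rational function

$$
\vartheta(w)=\frac{w_1^2}{h}+\sum_{j=1}^7\frac{w_j}{h^{j+1}}+\frac1{h^9},\qquad h=h(w).
$$

The last five entries of a label will hold data. The first two are at our disposal.

**3.1. Lemma.** *Let $d_j\in\mathbb Z^5$ and $H_j>0$ be given for $j\ge1$. There are $\alpha_0\in[0,1]$ and labels $w^j\in\mathbb Z^2\times\{d_j\}$ with $h(w^j)\ge H_j$ such that, for $w\in\mathbb Z^7$,*

$$
h(w)^{101}\,|\alpha_0-\vartheta(w)|\ \begin{cases}\le1&\text{if $w$ is one of the }w^j,\\ \ge2&\text{otherwise.}\end{cases}\tag{3.1}
$$

*Proof.* For $w\in\mathbb Z^7$, the integer $h^9\vartheta(w)$ is congruent to $1$ modulo $h$. So $\vartheta(w)$ determines $h$. Since $|w_j|<h/2$, successive reductions modulo $h$ then determine $w_7,\dots,w_1$. Distinct labels $w,w'$ therefore satisfy

$$|\vartheta(w)-\vartheta(w')|\ge(hh')^{-9},\qquad h'=h(w').$$

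Let $A(w)$ be the closed interval with center $\vartheta(w)$ and radius $h^{-100}$. If $A(w)$ meets $A(w')$, with $w\ne w'$ and $h\le h'$, then $(hh')^{-9}\le 2h^{-100}\le h^{-99}$. Hence

$$h'\ge h^{10}.\tag{3.2}$$

At most $(3\sqrt T)^7$ labels have $h\le T$. It follows that the intervals $A(w)$ have total length less than one, and that those with $h\ge T$ have total length $O(T^{-95})$.

We choose the labels inductively, together with intervals $[0,1]=C_0\supset C_1\supset\cdots$. For $j\ge1$, the closed interval $C_j$ will have center $\vartheta(w^j)$ and radius $h(w^j)^{-101}$. We maintain the property that

$$C_j^*=C_j\setminus\bigcup\{A(w):w\ne w^1,\dots,w^j\}$$

has positive measure. This holds for $j=0$.

Suppose stage $j-1$ is complete. For a large integer $n$, consider the candidates $(l,n-l,d_j)$ with $0\le l\le n$. They satisfy $n^2/2\le h\le2n^2$, and

$$\vartheta(l,n-l,d_j)=\frac{l^2}{l^2+(n-l)^2}+O(n^{-2}).$$

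These values are $O(1/n)$-dense in $[0,1]$.

Remove from $C_{j-1}$ all $A(w')$ with $w'$ not yet chosen and $h(w')\le(2n^2)^{1/10}$. There are $O(n^{7/10})$ of them. What remains contains $C^*_{j-1}$, so it contains an interval of length at least a constant times $n^{-7/10}$. For large $n$ this interval contains $A(w)$ for some candidate $w$. Call that candidate $w^j$, taking $n$ so large that $h(w^j)$ exceeds $H_j$ and all earlier values of $h$.

By (3.2), any unchosen $w'$ for which $A(w')$ meets $C_j$ has $h(w')\ge h(w^j)^{10}$. Such intervals have total length $O(h(w^j)^{-950})$, which is less than the length of $C_j$ if $n$ is large. This completes the induction.

Let $\alpha_0$ be the common point of the $C_j$. If $w'$ is never chosen, then $A(w')$ misses $C_j$ for large $j$. Since $h(w')\ge2$, this proves (3.1). $\square$

**The reference arc.** Let $K$ and $\mu$ be given. Tile $(0,1)\setminus K$ by the maximal dyadic intervals whose length is at most their distance from $K\cup\{0,1\}$. Denote their interiors by $I_1,I_2,\dots$, and call their endpoints *nodes*. The nodes are locally finite in $(0,1)\setminus K$. Because $K$ is nowhere dense, they accumulate at every point of $K$, and $\bigcup I_j$ is dense.

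We next choose an increasing function

$$c(t)=1+t+\mu((0,t])+c_1(t).$$

The correction $c_1$ is zero on $K\cup\{0,1\}$ and affine on each $\bar I_j$. At each node, $|c_1|$ is at most a quarter of the length of either adjacent interval, and $c_1$ is chosen to make $c$ rational there. Then $c_1$ is Lipschitz of rank $\frac12$. Thus $0<c\le4$, the measure $dc$ is nonnegative, and its singular part is $\mu$.

For each $j$ there are integers $d_j=(w_3,\dots,w_7)$, with $w_3,w_7>0$, such that

$$
I_j=\{t:|w_3t-w_4|<1\},\qquad w_5+w_6t=w_7\,c(t)\quad(t\in I_j).\tag{3.3}
$$

Apply Lemma 3.1 to these data. Take $H_j$ so large that Proposition 2.2(c) applies to the excursion with label $w^j$, that $\mathcal E(w^j)<2^{-j-1}$, and that $|u|<1$ on this excursion.

Let $\bar u$ be the acceleration of that excursion on $I_j$, and zero off $\bigcup I_j$. Let $\bar x$ be the resulting arc, starting with $v_\theta=1$, $\alpha=\alpha_0$, and all other coordinates zero. It performs the excursion $w^j$ on each $I_j$. It ends with $\theta=v_\theta=1$, $\alpha=\alpha_0$,

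$$R=R^*:=\sum_j\mathcal E(w^j)=\tfrac12\int_0^1|\bar u|^2dt<\tfrac12,$$

and all other coordinates zero.

The arc $\bar x$ has finitely many singular times in each $I_j$. Every node is singular, since $r$ is given by different polynomials on its two sides. So $\bar x$ has property (b) of Theorem 1.1.

**The penalty.** Define $\Pi=0$ for $r\le0$, and for $r>0$ define

$$
\Pi=r^N\Big[|\zeta-V|^2+\big(\sigma h-b(\tau)\big)^2+\big(\tau^2-\tfrac14\big)_+^3\sum_{j=1}^7|E_j-1|^2+\big(h^{202}(\alpha-\vartheta(w))^2-1\big)_+^3\Big].
$$

On bounded sets, the bracket and its first two derivatives are bounded by a constant times a fixed power of $1/r$. Fix $N$ so large that the semialgebraic function $\Pi$ is of class $C^2$. By (2.2), (2.3), (3.1) and the integrality of the labels, $\Pi$ vanishes along $\bar x$.

A *test arc* is an arc with the same endpoints as $\bar x$ and with $\|u\|_2\le1$. Along a test arc, $|x|<4$, $|\xi|\le1$ and $|(v_\xi,v_R)|\le1$. Given $\delta>0$, define its *defect* $\varepsilon\ge0$ by

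$$
\varepsilon^2=\int_0^1\Big[\tfrac12|u-\nabla_vS(x)|^2+\delta\,\Pi(x)\Big]dt .
$$

Since $S$ does not depend on $v_\theta,v_\alpha,v_k$, we have

$$
|\theta(t)-t|,\ \ |\alpha(t)-\alpha_0|,\ \ |k(t)|\ \le\ 2\varepsilon .\tag{3.4}
$$

**The key step.** The next lemma says that an arc with small defect carries one of the chosen labels. We shall need the error to be linear in $\varepsilon$.

**3.2. Lemma.** *There are $\kappa>0$ and an integer $N'\ge1$, independent of $K$ and $\mu$, with the following property. Suppose a test arc has $r(t_0)=\rho>0$ and $\varepsilon\le\kappa\rho^{N'}$. Then for some $j$,*

$$t_0\in I_j\qquad\text{and}\qquad|w(t_0)-w^j|\le\kappa^{-1}\rho^{-N'}\varepsilon .$$

*Proof.* Write $O^*(a)$ for a quantity bounded by $C\rho^{-C}a$, where $C$ is independent of $K$, $\mu$, the arc and $t_0$. Note that $\rho\le1$. By the final choice of $\kappa$ and $N'$, each of the finitely many error terms below can be made smaller than any prescribed constant times any prescribed power of $\rho$.

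Let $\sigma_0=\rho^{1/M}$. Let $J$ be the largest interval containing $t_0$ on which $r>0$ and $\sigma\ge\sigma_0/4$. Since $r(0)=r(1)=0$, we have $\sigma=\sigma_0/4$ at both ends of $J$. Since $|\dot r|\le1$, the length of $J$ is at least $\rho/2$. On $J$ the quantities $z,\zeta,1/\sigma$ are $O^*(1)$. The bracket in $\Pi$ has integral $O^*(\varepsilon^2)$ over $J$.

*The label is almost constant.* We have $\dot z=\zeta_\xi-\zeta_rz$. By (2.4) and the first term of $\Pi$,

$$
\dot w=O^*(\varepsilon),\qquad \dot E=2\pi i\,w_3\varphi'(\tau)\,wE+O^*(\varepsilon)\qquad\text{in }L^2(J).\tag{3.5}
$$

Put $w^0=w(t_0)$, $h^0=h(w^0)$ and $\tau^0(t)=w_3^0t-w_4^0$. By (3.4) and (3.5), the differences $w-w^0$, $h-h^0$ and $\tau-\tau^0$ are $O^*(\varepsilon)$, uniformly on $J$.

*The interval $J$ contains the middle of the excursion.* The function $\sigma h-b(\tau)$ has Lipschitz rank $O^*(1)$ on $J$ and has $L^2$ norm $O^*(\varepsilon)$. Its supremum is therefore $O^*(\varepsilon^{2/3}+\varepsilon)$. We may thus assume that the concave function $\tilde\sigma=b(\tau^0)/h^0$ satisfies $|\sigma-\tilde\sigma|\le\sigma_0/100$ on $J$.

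Then $\tilde\sigma(t_0)\ge0.99\,\sigma_0$, while $\tilde\sigma\le0.26\,\sigma_0$ at the ends of $J$. In particular $w^0_3\ne0$ and $1/h^0\ge0.99\,\sigma_0$. Wherever $|\tau^0|\le\frac34$ we have $\tilde\sigma\ge 7/(16h^0)>0.4\,\sigma_0$. By concavity, the whole interval $\{t\in\mathbb R:|\tau^0(t)|\le\frac34\}$ lies in $J$.

*The label is almost integral.* By (3.5), for each $l$ there is a constant $a_l$ such that

$$E_l(t)=a_l\exp\big(2\pi i\,w_l^0\varphi(\tau^0(t))\big)+O^*(\varepsilon)\qquad(t\in J).$$

Consider the two intervals on which $\frac58\le\pm\tau^0\le\frac34$. Each has length $1/(8|w_3^0|)\ge\rho/8$, and on each the weight $(\tau^2-\frac14)_+^3$ is bounded below by a positive constant. The third term of $\Pi$ supplies a time in each interval at which $E_l=1+O^*(\varepsilon)$.

Now $\varphi(\tau^0)$ is $0$ on one of these intervals and $1$ on the other. Hence $\exp(2\pi iw_l^0)=1+O^*(\varepsilon)$, and

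$$w^0=w^*+O^*(\varepsilon)\quad\text{for some }w^*\in\mathbb Z^7 .$$

*The label is a chosen one.* If not, then (3.1) and (3.4) give

$$h^{101}|\alpha-\vartheta(w)|\ge2-O^*(\varepsilon)\ge\tfrac32\qquad\text{on }J.$$

The last term in the bracket is then at least $1$ on $J$. This gives $\rho/2\le O^*(\varepsilon^2)$, which our choice of $\kappa$ and $N'$ excludes. So $w^*=w^j$ for some $j$.

Finally,

$$b(w_3^*t_0-w_4^*)\ge0.99\,\sigma_0h^0-O^*(\varepsilon)>0,$$

which means that $t_0\in I_j$. $\square$

Define two semialgebraic $C^2$ functions, equal to zero for $r\le0$, by

$$F_1=r^{N'+4}(w_5+w_6\theta),\qquad F_2=r^{N'+4}w_7\qquad(r>0).$$

Along every test arc,

$$
|F_1(x(t))-c(t)F_2(x(t))|\le C\varepsilon\qquad\text{for all }t,\tag{3.6}
$$

with $C$ independent of $K$ and $\mu$. Indeed, let $r(t)=\rho>0$. If $\varepsilon\le\kappa\rho^{N'}$, then (3.6) follows from Lemma 3.2, (3.3) and (3.4). Otherwise the left side is at most $C\rho^{N'+3}\le C\varepsilon/\kappa$.

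For $\delta'\ge0$ we now set

$$
\Psi=\chi(|x|^2/16)\,\big(W+\delta\Pi+\delta'kF_1\big),\qquad \Theta=\chi(|x|^2/16)\,\delta'kF_2 .
$$

The cutoff equals one near every test arc. We choose the constants in the following order.

1. Choose $\eta'$ in Proposition 2.2 small. This fixes $M$, $S$ and $N$.
2. Choose $\delta>0$ small. This fixes $\kappa$, $N'$ and the constant $C$ in (3.6).
3. Choose $\delta'>0$ small, with $4C\delta'\le1$.

In this way $\Psi$ and $\Theta$ have $C^{1,\beta}$ norm less than $\eta$, and the same is true if $\delta'$ is replaced by zero. Neither function depends on $K$ or $\mu$.

**3.3. Proposition.** *Every test arc satisfies*

$$
\Lambda[x]:=\int_0^1\Big[\tfrac12|u|^2+\Psi(x)-c(t)\Theta(x)\Big]dt\ \ge\ 0,
$$

*with equality if and only if $x=\bar x$. This remains true if $\delta'$ is replaced by zero.*

*Proof.* The function $S$ vanishes at both endpoints. By (2.6), (3.4) and (3.6),

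$$\Lambda[x]=\varepsilon^2+\delta'\int_0^1k\,(F_1-cF_2)\,dt\ \ge\ \tfrac12\varepsilon^2 .$$

For $\bar x$ we have $\varepsilon=0$ and $k=0$, so $\Lambda[\bar x]=0$.

Conversely, let $\varepsilon=0$. Then $\theta=t$, $\alpha=\alpha_0$, $k=0$, and $\Pi$ vanishes along the arc. On a component of $\{r>0\}$ the label is constant, and by Lemma 3.2 it is some $w^j$. The vanishing of $\Pi$ gives $\sigma=b(\tau)/h$, so the component is $I_j$. It also gives the formulas (2.2) for $E$ and $R$. The arc therefore performs the excursion $w^j$ on $I_j$.

Almost everywhere on $\{r\le0\}$ we have $u=\nabla_vS=0$. A complete excursion causes no net change in $\xi,v_\xi,v_R$, so these quantities vanish on $\{r\le0\}$. Thus $R(1)$ is the sum of the gains of the excursions performed. All gains are positive and $R(1)=R^*$, so every excursion is performed. Hence $x=\bar x$. $\square$

Since $\|\bar u\|_2<1$, the arc $\bar x$ is a local minimizer of $\Lambda$ among arcs with the same endpoints. The Euler equation provides an absolutely continuous pair $(p_q,p_v)$ with

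$$
p_v=\bar u,\qquad \dot p_q=\nabla_q\Psi-c\,\nabla_q\Theta,\qquad \dot p_v=-p_q+\nabla_v\Psi .\tag{3.7}
$$

Here we have used that, along $\bar x$, the only nonzero partial derivative of $\Theta$ is $\Theta_k=\delta'F_2$. Along $\bar x$ we also have $\Psi_k=\delta'F_1$ and $\Psi_R=\Psi_{v_k}=0$. On each $I_j$, where $\Psi$ is of class $C^2$, (3.7) gives

$$
r^{(4)}=\frac d{dt}\Psi_{v_r}-\Psi_r,\qquad R^{(4)}=\frac d{dt}\Psi_{v_R}.\tag{3.8}
$$

**Completion of the proof.** Adjoin one more position coordinate $y$, with velocity $v_y$ and acceleration $u_y$. The letters $x$ and $u$ keep their meaning for the other coordinates. Define

$$
g_1=v_R+\Psi(x),\qquad g_2=v_y-\Theta(x),\qquad g_3=y .
$$

Take the endpoints of $\bar x$, with $y=v_y=0$ at both ends. Extend $\bar x$ by $y\equiv0$. By Proposition 2.2 all three functions $g_i$ vanish along it, so it is admissible. Its cost is $R^*$, and we have already checked (b).

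*Proof of* (a). An admissible arc of cost at most $R^*$ projects to a test arc. We have $\int v_R\,dt=R^*$, and integration by parts gives $\int c\,v_y\,dt+\int y\,dc=0$. Therefore

$$
\begin{aligned}
\tfrac12\int(|u|^2+u_y^2)\,dt&\ \ge\ \tfrac12\int(|u|^2+u_y^2)\,dt+\int g_1\,dt+\int c\,g_2\,dt+\int g_3\,dc\\
&\ =\ R^*+\Lambda[x]+\tfrac12\int u_y^2\,dt .
\end{aligned}
$$

By Proposition 3.3, $x=\bar x$ and $y\equiv0$.

*Proof of* (c) *and* (d). Take the solution of (3.7), add $1$ to its component $p_R$, and set $p_y=c$ and $p_{v_y}=0$. The result $\bar p$ satisfies (1.1) with

$$\lambda=1,\qquad d\nu_1=dt,\qquad d\nu_2=c\,dt,\qquad d\nu_3=dc .$$

The singular part of $d\bar p$ is $\nabla g_3\,d\mu$.

It remains to show that every adjoint arc $p$ with multiplier $\lambda$ equals $\lambda\bar p$. The difference $\hat p=p-\lambda\bar p$ satisfies (1.1) with multiplier zero and signed measures $\hat\nu_i$. In particular its velocity components vanish.

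The $R$-equation shows that $\hat p_R$ is a constant $m$. The $v_R$-equation then gives

$$d\hat\nu_1=\frac ma\,dt,\qquad a:=1+\Psi_{v_R}\ge\tfrac34 .$$

The $v_r$-equation and the $r$-equation become

$$\hat p_r=\frac ma\Psi_{v_r},\qquad \frac d{dt}\hat p_r=\frac ma\Psi_r .$$

Combining these with (3.8), we obtain on $I_j$

$$m\Big(\frac{r^{(4)}}a-\frac{R^{(4)}}{a^2}\Psi_{v_r}\Big)=0 .$$

At the midpoint of $I_j$ we have $R^{(4)}=0$, because $G'$ is even. At the same point $r^{(4)}=12M(M-1)w_3^4h^{-M}\ne0$. Hence $m=0$, and $d\nu_1=\lambda\,dt$.

Since $p_{v_k}=0$, the $v_k$-equation gives $p_k=0$. The $k$-equation then gives $F_1\,d\nu_1=F_2\,d\nu_2$. On $I_j$ we have $F_1=cF_2$ and $F_2>0$, so $d\nu_2=\lambda c\,dt$ there.

Since $p_{v_y}=0$, the $v_y$-equation gives $d\nu_2=p_y\,dt$ on all of $(0,1)$. Moreover $p_y$ is nondecreasing, because $dp_y=d\nu_3$. Thus the monotone functions $p_y$ and $\lambda c$ agree on a dense set, and so they agree almost everywhere.

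All the $\hat\nu_i$ therefore vanish. The velocity equations now give $\hat p=0$. This completes the proof of Theorem 1.1. $\square$

**Proof of Theorem 1.2.** (i) Omit $y$, take $\delta'=0$, and let $g=v_R+\Psi$. An admissible arc of cost at most $R^*$ is a test arc, and its cost is at least $R^*+\Lambda[x]$. This gives (a), and (b) is unchanged. For (c), use (3.7) and the argument above that $m=0$.

(ii) Adjoin to $x$ a single state $y$, with $\dot y=\Theta(x)$ and $y(0)=y(1)=0$. Take $\Phi=\Psi$ and $X=\{y\le0\}$. The arc $(\bar x,0)$ has cost zero. An admissible arc of nonpositive cost has $\frac12\|u\|_2^2\le\sup|\Psi|\le\frac12$, so it projects to a test arc. Since

$$\int c\,\Theta\,dt=-\int y\,dc\ge0,$$

its cost is at least $\Lambda[x]$. This proves (a), and again (b) is unchanged.

By (3.7), there is a normal adjoint arc with $p_y=c$. For any adjoint arc, the $v_k$-equation and the $k$-equation give $\lambda F_1=p_yF_2$. By monotonicity, $p_y=\lambda c$. Finally $p_v=\lambda\bar u$, and the equation for $p_v$ determines $p_q$. This proves (c) and (d). $\square$

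## 4. Data with Lipschitz derivatives

This section proves Theorem 1.3. It uses none of the notation of §§2–3.

We need three standard facts about semialgebraic sets, and one about subanalytic functions; see [9].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic multifunction with nonempty values has a semialgebraic selection.
- Given finitely many semialgebraic subsets of a semialgebraic set, and finitely many semialgebraic maps on it, the set has a finite partition into connected semialgebraic analytic submanifolds that is compatible with the subsets and on whose pieces the maps are analytic.
- A continuous semialgebraic function composed with an analytic arc is analytic off a locally finite set of times.

Let $x$ be a normal extremal, with adjoint arc $p$ and measures $\nu_i$. Put $\nu=\sum\nu_i$. The control $u=B^Tp$ is bounded, so $x$ is Lipschitz. The curve $m(t)=(t,x(t),p(t))$ satisfies

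$$dm=Z(m)\,dt+\sum_iY_i(m)\,d\nu_i,$$

where

$$Z=\big(1,\ f+BB^Tp,\ -Df^Tp+\nabla\Phi\big),\qquad Y_i=(0,0,\nabla g_i(x)).$$

**A stratum of least dimension.** Suppose that assertion (a) is false. Then the set $T$ of singular times that are not atoms of $\nu$ is uncountable. The curve $m$ is continuous at each point of $T$.

Choose a semialgebraic set $\Sigma$ of least dimension for which

$$T_\Sigma=\{t\in T:m(t)\in\Sigma\}$$

is uncountable. In any finite semialgebraic partition of $\Sigma$, some piece has the same property, and hence the same dimension. We may therefore assume the following.

1. $\Sigma$ is an analytic submanifold, and $Z$ and the $Y_i$ are analytic on it.
2. For some index set $I$, we have $g_i=0$ on $\Sigma$ if $i\in I$, and $g_i<0$ on $\Sigma$ otherwise.
3. The projection $(t,x,p)\mapsto(t,x)$ has constant rank on $\Sigma$.
4. For each $I_0\subseteq I$, the space $T_m\Sigma+\operatorname{span}\{Y_i(m):i\in I_0\}$ has dimension independent of $m\in\Sigma$. Here $T_m\Sigma$ is the tangent space.

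Call $t_0\in T_\Sigma$ *good* if it is a limit from the right of points of $T_\Sigma$. All but countably many points of $T_\Sigma$ are good. Near such a time, $\nu_i=0$ for $i\notin I$.

**4.1. Lemma.** *If $t_0$ is good and $m_0=m(t_0)$, there are numbers $a_i\ge0$ such that*

$$Z(m_0)+\sum_{i\in I}a_iY_i(m_0)\in T_{m_0}\Sigma .\tag{4.1}$$

*Proof.* Suppose not. By Farkas' lemma there is a linear form $\omega$ that vanishes on $T_{m_0}\Sigma$ and satisfies $\omega(Z(m_0))>0$ and $\omega(Y_i(m_0))\ge0$ for $i\in I$. Let $I_0$ be the set of indices for which equality holds. Define

$$Q(m,s)=m+\sum_{i\in I_0}s_iY_i(m)\qquad(m\in\Sigma).$$

We claim that $Q$ has constant rank. Call a vector *vertical* if its $(t,x)$-part is zero. By property 3, the vertical vectors in $T_m\Sigma$ are tangent to the fibres of the projection, on which $Y_i$ is constant. So the derivative of $Y_i|_\Sigma$ takes vertical values and depends only on the $(t,x)$-part of its argument.

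It follows that the range of $DQ(m,s)$ is the image of $T_m\Sigma+\operatorname{span}\{Y_i(m):i\in I_0\}$ under an invertible linear shear that fixes vertical vectors. By property 4 the rank is constant. Hence $Q$ maps a neighborhood of $(m_0,0)$ onto a submanifold $\Sigma'$ whose tangent space at $m_0$ is annihilated by $\omega$.

Let $t_1\downarrow t_0$ in $T_\Sigma$. Put $\Delta=t_1-t_0$ and $n_i=\nu_i((t_0,t_1))$, so that $n_i\to0$. On $[t_0,t_1]$ the function $\nabla g_i(x(t))$ varies by $O(\Delta)$. Consequently

$$
Q\big(m(t_1),(-n_i)_{i\in I_0}\big)-m_0=\Delta\,Z(m_0)+\sum_{i\in I\setminus I_0}n_iY_i(m_0)+o(\Delta).
$$

The left side is a secant of $\Sigma'$, so $\omega$ applied to it is $o\big(\Delta+\sum_{I\setminus I_0}n_i\big)$. Applied to the right side, $\omega$ is at least a positive constant times $\Delta+\sum_{I\setminus I_0}n_i$. This is a contradiction. $\square$

**Proof of Theorem 1.3(a).** The points of $\Sigma$ at which (4.1) is solvable form a semialgebraic set. By Lemma 4.1 it contains $m(t)$ for uncountably many $t\in T$. After a semialgebraic selection and another partition, we may replace $\Sigma$ by a relatively open subset on which (4.1) holds with analytic functions $a_i\ge0$. Properties 1–4 persist, and $T_\Sigma$ is still uncountable.

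Fix a good time $t_0$. Let $(t,\tilde x(t),\tilde p(t))$ be the integral curve through $m(t_0)$ of the analytic vector field $Z+\sum_Ia_iY_i$ on $\Sigma$. Then $\tilde x$ is analytic, and $g_i(\tilde x)=0$ for $i\in I$. We shall show that $x=\tilde x$ just to the right of $t_0$.

Take $t_1\in T_\Sigma$ with $\Delta=t_1-t_0>0$ small. Write

$$\hat x=x-\tilde x,\qquad \hat p=p-\tilde p,\qquad \hat u=B^T\hat p,\qquad e=\|\hat u\|_{L^2(t_0,t_1)} .$$

The constants below do not depend on $t_1$. Gronwall's inequality gives

$$|\hat x|\le C\Delta^{1/2}e\quad\text{on }[t_0,t_1].\tag{4.2}$$

Because the derivatives of the data are locally Lipschitz,

$$
d\hat p=\big[-Df(\tilde x)^T\hat p+O(|\hat x|)\big]dt+\sum_{i\in I}\nabla g_i(x)\,d\nu_i-\sum_{i\in I}a_i\nabla g_i(\tilde x)\,dt .\tag{4.3}
$$

*A lower bound for $\langle\hat p,\hat x\rangle(t_1)$.* Let $i\in I$. At $\nu_i$-almost every time, $g_i(x)=0=g_i(\tilde x)$, so $\langle\nabla g_i(x),\hat x\rangle=O(|\hat x|^2)$. At every time, $g_i(x)\le g_i(\tilde x)$, so $\langle\nabla g_i(\tilde x),\hat x\rangle\le C|\hat x|^2$. Also

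$$\dot{\hat x}=Df(\tilde x)\hat x+B\hat u+O(|\hat x|^2).$$

Using $a_i\ge0$, we obtain from (4.3)

$$d\langle\hat p,\hat x\rangle\ge|\hat u|^2dt-C|\hat x|^2(dt+d\nu).$$

With (4.2) this gives

$$\langle\hat p,\hat x\rangle(t_1)\ge e^2-C\Delta e^2 .\tag{4.4}$$

*An upper bound.* The flow on $\Sigma$ carries the time slice $\Sigma_{t_0}$ locally onto the slice $\Sigma_t$. Transport a basis of the tangent space of $\Sigma_{t_0}$ by the linearized flow, and let $\ell_j(t)$ be the $x$-parts of the resulting vectors. They satisfy

$$\dot\ell_j=Df(\tilde x)\ell_j+Bv_j,\qquad\langle\nabla g_i(\tilde x),\ell_j\rangle=0\quad(i\in I),$$

with bounded functions $v_j$. By (4.3),

$$d\langle\hat p,\ell_j\rangle=\langle\hat u,v_j\rangle\,dt+O(|\hat x|)(dt+d\nu).$$

Hence $|\langle\hat p,\ell_j\rangle(t_1)|\le C\Delta^{1/2}e$.

By property 3, a neighborhood of $m(t_0)$ in $\Sigma$ projects onto an analytic submanifold of $(t,x)$-space. Its slice at time $t_1$ contains both $x(t_1)$ and $\tilde x(t_1)$. The vectors $\ell_j(t_1)$ span the tangent space of that slice at $\tilde x(t_1)$, uniformly for $t_1$ near $t_0$. Therefore

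$$\hat x(t_1)=\sum_jc_j\ell_j(t_1)+O(|\hat x(t_1)|^2),\qquad|c_j|\le C|\hat x(t_1)| .$$

Since $\hat p$ is bounded, it follows from (4.2) that

$$\langle\hat p,\hat x\rangle(t_1)\le C\Delta e^2 .\tag{4.5}$$

For small $\Delta$, (4.4) and (4.5) force $e=0$. Thus $x=\tilde x$ is analytic on $(t_0,t_1)$. But this interval contains singular times, because $t_0$ is good. This contradiction proves (a). $\square$

**Proof of Theorem 1.3(b).** Write $g$ and $\nu$ for the single constraint and its measure. By (a), the complement in $(0,1)$ of some countable closed set is a union of open intervals on which $x$, $Df(x)$, $\nabla\Phi(x)$ and $\nabla g(x)$ are analytic. The control is analytic there too, since it lies in the range of $B^T$ and $Bu=\dot x-f(x)$.

Let $J$ be one of these intervals, and let $\Xi(t)$ be a fundamental matrix of $\dot\Xi=Df(x)\Xi$. Put

$$\pi=\Xi^Tp,\qquad n=\Xi^T\nabla g(x),\qquad L=B^T(\Xi^T)^{-1}.$$

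On $J$ we have

$$d\pi=\Xi^T\nabla\Phi(x)\,dt+n\,d\nu,\qquad L\pi=u .$$

Suppose first that $L^{(l)}n\not\equiv0$ for some $l\ge0$, and take the least such $l$. Successive differentiation of $L\pi=u$ shows that $L^{(j)}\pi$ is analytic for $j\le l$. The singular part of $d(L^{(l)}\pi)$ therefore vanishes. This singular part is $L^{(l)}n$ times the singular part of $\nu$. So on $J$ the latter is carried by the isolated zeros of $L^{(l)}n$, and is atomic.

Suppose instead that $L^{(l)}n\equiv0$ for all $l$. By analyticity, $L(t)n(t')=0$ for all $t,t'\in J$. Cut $J$ into countably many intervals $[a,b)$ whose closures lie in $J$. By Carathéodory's theorem, $\nu|_{[a,b)}$ can be replaced by a finitely supported nonnegative measure on $[a,b]\cap\operatorname{supp}\nu$ with the same mass and the same integral of $n$.

The resulting change in $p$ vanishes outside $[a,b]$, and it is annihilated by $B^T$. Its variation is at most $C\nu([a,b))$, where $C$ does not depend on $J$ or on $[a,b)$, since $Df(x)$ and $\nabla g(x)$ are bounded on $[0,1]$. The sum of all these changes therefore converges in variation. It produces a normal adjoint arc whose singular part is atomic. $\square$
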